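# Estimating absorption probabilities in a mixture of Markov jump processes: a square-root threshold and a one-quarter law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much evidence of heterogeneity is needed before the regime-specific absorption probabilities of a mixture of two Markov jump processes can be estimated from $K$ paths observed until absorption. We consider regimes whose intensity matrices stay apart but which are nearly Doob transforms of each other. Their absorption probabilities can be estimated consistently exactly when the likelihood ratio statistic for heterogeneity is of larger order than $\sqrt K$. We derive the limit distribution of the unrestricted global maximum likelihood estimator below, at and above this threshold. When the order of the statistic is between $\log K$ and $\sqrt K$, the usual tests and information criteria all favor the general mixture, yet the limit distribution does not depend on how far apart the true absorption probabilities are. If death and discharge are the only two exits, then with limiting probability exactly $1/4$ the estimator reports one regime that always dies and another that never does. A profile likelihood confidence region is shown to remain valid in all three ranges.

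**keywords**: mixture of Markov jump processes, absorption probabilities, Doob transform, weak identification, boundary estimates

## 1 Introduction

This paper studies the absorption probabilities obtained by fitting the general mixture (g-mixture) of Frydman and Surya (2022). In the constrained mixture (c-mixture) of Frydman (2005), the intensity matrices satisfy $Q_1=\Gamma Q_2$ with $\Gamma$ diagonal, so the regimes differ only in speed. The g-mixture also lets them differ in where they are absorbed. For intensive care data, Frydman and Surya select two regimes by AIC, reject the c-mixture by a likelihood ratio test, and find a high-risk and a low-risk regime. One of their fitted death intensities is zero. We ask whether decisive outcomes of such tests mean that the fitted risks can be trusted.

An example shows that they need not. Suppose that patients leave a single transient state by death or discharge. Half of them die with probability $0.1$ and leave at rate $1$. The others die with probability $0.2$ and leave at rate $1+K^{-1/3}$, where $K$ is the sample size. The likelihood ratio statistics against a single Markov process and against the c-mixture both grow like $K^{1/3}$. Nevertheless, with probability tending to $1/4$, the maximum likelihood estimates (MLEs) of the two death probabilities are exactly $0$ and $1$. With probability tending to $3/4$, one fitted regime has a vanishing share of the population. We prove this, and determine the corresponding limit distributions for every model with communicating transient states.

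The cause is a classical identity: an absorbing Markov process is a mixture of its transforms in the sense of Doob (1957), with weights depending on the initial state. See Lemma 1 of Qiao *et al.* (2026) for its competing risks form. The g-mixture allows precisely such weights. Related two-parameter families of equivalent mixtures appear in Hall and Zhou (2003) and Henry *et al.* (2014).

Our setting differs from that of merging mixture components. There, Chen (1995) and Heinrich and Kahn (2018) obtained rates through moments of the mixing distribution, an idea we also use, and Feller *et al.* (2016) studied the pile-up of the estimated difference of two Gaussian means at zero. Le *et al.* (2026) derive weak limits for strongly identifiable families. Here the family is not identifiable, and the two intensity matrices do not merge. For boundary MLEs in discrete latent class models, see Allman *et al.* (2019).

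The closest general theory is that of weak identification, developed by Andrews and Cheng (2012) and, with bounds on the parameters, by Cox (2022). Cox assumes a compact identified set and an objective function that reduces to a function of finitely many identified parameters. In our problem the identified set is an unbounded quadrant, and below the threshold the MLE escapes to infinity in it with limiting probability above $1/2$. The reduction must also be proved, since we put no bounds on the weights or the intensities.

To define the model, let $E$ and $\Delta$ be finite sets of transient and absorbing states. The permitted transitions within $E$ form a strongly connected directed graph with arc set $\mathcal G$; the case $|E|=1$ is allowed. The permitted transitions from $E$ to $\Delta$ are called *exits* and form a set $\mathcal E$ with $|\mathcal E|\ge2$. A path starts in $i\in E$ with probability $\pi_i$, belongs to regime $m\in\{1,2\}$ with conditional probability $\phi_{i,m}$, and then follows $Q_m$. The parameter set $\Theta$ contains all $\pi$, all $\phi$ and all nonnegative values of the permitted intensities. We observe $K$ independent paths until absorption. An MLE is a global maximizer of their likelihood $L(\theta)$ over $\Theta$.

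Section 2 reparametrizes the likelihood. Section 3 localizes the MLE and finds the order of the likelihood ratio statistics. The limit distributions are derived in Section 4. Section 5 gives the impossibility result and the confidence region, Section 6 treats death and discharge, and Section 7 concludes.

## 2 The likelihood function and its reparametrization

### 2.1 The likelihood given the exit

For an absorbed path, let $Y\in\mathcal E$ be its exit, $N_{ij}$ its number of $i\to j$ transitions and $T_i$ its total time in $i$. Put
$$V=\big(N_{ij},\ (i,j)\in\mathcal G;\ \ T_i,\ i\in E\big).$$
Densities are taken with respect to counting measure on jump sequences and Lebesgue measure on holding times. Write $\pi_{i,m}=\pi_i\phi_{i,m}$ and $q_{i,m}=-q_{ii,m}$.

Call regime $m$ *regular* if all $\pi_{i,m}$, all $q_{ij,m}$ with $(i,j)\in\mathcal G$, and at least one exit intensity are positive. By telescoping, such a regime contributes $\beta_m(Y)\exp(\eta_m\cdot V)$ to the density, where
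$$\eta_m=\Big(\log\frac{\pi_{i,m}q_{ij,m}}{\pi_{j,m}},\ (i,j)\in\mathcal G;\ \ -q_{i,m},\ i\in E\Big),\qquad \beta_m(i,l)=\pi_{i,m}q_{il,m}.$$
Let $\mathcal O$ be the open set of vectors $\eta=(\eta_{ij};\eta_i)$ such that all $\eta_i<0$ and the matrix with entries $e^{\eta_{ij}}/|\eta_i|$ on $\mathcal G$, and zero elsewhere, has spectral radius below one.

**Lemma 1.** *Up to the normalization of total mass, regular regimes correspond one-to-one to pairs $(\eta,\beta)$ with $\eta\in\mathcal O$, $\beta\ge0$ and $\beta\ne0$.*

**Proof.** For a regular regime, the matrix above is diagonally similar to the embedded transition matrix on $E$. Hence $\eta\in\mathcal O$.

Conversely, let $\alpha_i$ be the integral of $\beta(Y)e^{\eta\cdot V}$ over paths from $i$. It is finite by the spectral condition and positive by strong connectivity. Splitting at the first jump gives
$$|\eta_i|\alpha_i=\sum_je^{\eta_{ij}}\alpha_j+\sum_l\beta(i,l).$$
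So the initial masses $\alpha_i$ and the intensities $q_{ij}=e^{\eta_{ij}}\alpha_j/\alpha_i$, $q_{il}=\beta(i,l)/\alpha_i$ define the unique regular regime with this density. ∎

For $\eta\in\mathcal O$, let $F(\eta)=\exp\{\eta\cdot V-\psi_Y(\eta)\}$, where $\psi_e$ is chosen so that $F(\eta)$ integrates to one over $\{Y=e\}$. By Lemma 1, mixtures of two regular regimes in which every exit occurs have exactly the densities
$$p_\theta=\nu_Y\,g,\qquad g=h_YF(\eta_1)+(1-h_Y)F(\eta_2).\tag{1}$$
Here $\nu_e=\mathbb P(Y=e)>0$ and $h_e=\mathbb P(\text{regime }1\mid Y=e)\in[0,1]$, with $h$ not identically $0$ or $1$. The parameters $\nu,h,\eta_1,\eta_2$ vary independently. Exit $e$ has intensity zero in regime 1 if and only if $h_e=0$, and in regime 2 if and only if $h_e=1$.

Let $H_m(i,e)$ be the probability that regime $m$, started in $i$, leaves through $e$. Absorption probabilities are sums of these. Let $F_{ie}(\eta)$ be the integral of $F(\eta)$ over $\{X_0=i,Y=e\}$, which is smooth and positive. Then, as functions of $e$,
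$$H_1(i,e)\propto\nu_eh_eF_{ie}(\eta_1),\qquad H_2(i,e)\propto\nu_e(1-h_e)F_{ie}(\eta_2).\tag{2}$$

If $\eta_1=\eta_2$, then $h$ disappears from (1). The mixture is then a single Markov process. Its regimes are the Doob transforms of that process by the harmonic functions $\phi_{i,1}=\mathbb E[h_Y\mid X_0=i]$ and $1-\phi_{i,1}$, and $Q_1\neq Q_2$ exactly when $h$ is not constant.

### 2.2 Moment coordinates

For nonconstant $h$, define $u\in[0,1]^{\mathcal E}$ with $\min u=0$ and $\max u=1$, numbers $s,t\ge0$, and vectors $\mu,x$ by
$$h_e=\frac{u_e+s}{1+s+t},\qquad \eta_1=\mu+(1+t)x,\qquad \eta_2=\mu-sx.\tag{3}$$
Thus $u$ records which exits regime 1 favors, while $s$ and $t$ record how strongly the regimes differ in this respect. The difference is largest at $s=t=0$.

Given $Y=e$, the natural parameter of the path's regime has mean $\mu_e=\mu+u_ex$ and covariance matrix $c_exx^\top$, where
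$$c_e=(u_e+s)(1+t-u_e)=u_e(1-u_e)+a(1-u_e)+bu_e,\tag{4}$$
with
$$a=s(1+t),\qquad b=t(1+s).$$
The map $(s,t)\mapsto(a,b)$ is a bijection of $[0,\infty)^2$. Its inverse is
$$2s=R-1+a-b,\qquad 2t=R-1-a+b,\qquad R=\{1+2(a+b)+(a-b)^2\}^{1/2},$$
which is smooth, and Lipschitz because $R\ge1+|a-b|$.

We use the coordinates $\nu$ and $\vartheta=(\mu,x,u,a,b)$. Regime 1 has a zero exit intensity if and only if $a=0$, and regime 2 has one if and only if $b=0$.

### 2.3 The asymptotic setting and the information matrix

The true parameter $\theta_K$ may depend on $K$. A star marks quantities computed at $\theta_K$, and a superscript $0$ marks those computed at its limit. We assume the following throughout.

**(A1)** $\theta_K\to\theta^0$. At $\theta^0$, all $\pi_{i,m}$ and all permitted intensities are positive, $Q_1\ne Q_2$, and $\eta_1=\eta_2=\eta^0$.

**(A2)** With $\delta=\delta_K=|x^*|$, we have $x^*/\delta\to\xi$. Either some $\xi_i\neq0$, or the $\xi_{ij}$ have a nonzero sum around some cycle.

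**(A3)** $K\delta^2/\log K\to\infty$, and $\lambda_K:=\sqrt K\,\delta^2\to\lambda\in[0,\infty]$.

By (A1), $\delta\to0$ and $a^0,b^0>0$. Condition (A2) says that the regimes differ at order $\delta$ in some rate $q_i$ or in the product of intensities around some cycle. It excludes only a proper subspace of directions. We fix exits $e_0,e_1$ with $u^0_{e_0}=0$ and $u^0_{e_1}=1$.

Define the first- and second-order scores
$$S=\frac{\nabla F(\eta^0)}{F(\eta^0)},\qquad U=\frac{\xi^\top\nabla^2F(\eta^0)\xi}{2F(\eta^0)},$$
and put
$$\mathbf S=\Big((1_{\{Y=e\}}S)_{e\in\mathcal E},\ (1-u^0_Y)U,\ u^0_YU\Big),\qquad \mathcal I=\mathbb E_{\theta^0}[\mathbf S\mathbf S^\top].$$

**Lemma 2.** *The matrix $\mathcal I$ is positive definite.*

**Proof.** On $\{Y=e\}$, $S$ is $V$ minus a constant, and $2U$ is $(\xi\cdot V)^2$ plus an affine function of $V$. Since $u^0$ takes both values $0$ and $1$, it suffices to show that $1$, the components of $V$, and $(\xi\cdot V)^2$ are linearly independent on each $\{Y=e\}$.

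Suppose that $v\cdot V$ is constant there. Varying the holding times of a path that visits every state gives $v_i=0$. Deleting an initial jump $i\to j$ from a path then gives $v_{ij}=0$.

By (A2), the support of $V$ on $\{Y=e\}$ contains points $V_0,V_0+v,V_0+2v$ with $\xi\cdot v\ne0$. To obtain them, take a path visiting every state, and either prolong one sojourn or insert a cycle while keeping the $T_i$ fixed. The second difference of $(\xi\cdot V)^2$ at these points is $2(\xi\cdot v)^2\neq0$. So this function is not affine. ∎

Let $\mathcal T$ be the linear space of arrays $(v+u^0_ev'+k_e\xi)_{e\in\mathcal E}$, where $v,v'$ are vectors and the $k_e$ are real numbers. The efficient information for $\delta^2(a,b)$ is the positive definite $2\times2$ matrix $J$ defined by
$$y^\top Jy=\min_{\zeta\in\mathcal T}\ (\zeta,y)^\top\mathcal I(\zeta,y).\tag{5}$$
It does not depend on $(a^0,b^0)$. We write $\rho=J_{12}/\sqrt{J_{11}J_{22}}$.

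## 3 Localization of the maximum likelihood estimator

Let $d(\theta)$ be the total variation distance between the laws of one path under $\theta$ and under $\theta_K$. Constants $C$ may change from line to line.

### 3.1 A bound over the whole parameter set

The following lemma uses the bracketing method of Wong and Shen (1995).

**Lemma 3.** *With probability tending to one, for all $\theta\in\Theta$,*
$$\log L(\theta)-\log L(\theta_K)\le C\log K-Kd(\theta)^2/C.$$

**Proof.** Let $\mathcal X$ be the set of absorbed paths with at most $K$ jumps and all holding times in $[K^{-2},K]$. The number of jumps has uniformly geometric tails, and the expected number of holding times in the sample outside this interval is $O(1/K)$. So the sample lies in $\mathcal X$ with probability tending to one.

The density of a regime is $\pi_{i,m}$ times a product of one-step factors. Each is a function $v\mapsto pqe^{-qv}$ of a holding time $v$, with $p\in[0,1]$ and $q\ge0$. On $[K^{-2},K]$, such a factor is at most $K^3e^{-K}$ if $q\ge K^3$. For $q\le K^3$, it is $K^3$-Lipschitz in $p$ and $1$-Lipschitz in $q$. Hence there are $K^{O(1)}$ functions such that every factor lies below one of them and within $K^{-3}$ of it.

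Replace the factors by these majorants, and round each $\pi_{i,m}$ up to a multiple of $K^{-2}$. Each step has total mass at most one and gains at most $CK^{-2}$. By induction on the number of steps, each regime gains mass at most $(1+CK^{-2})^{K+1}-1=O(1/K)$ on $\mathcal X$. We obtain a family $\mathcal U$ of $K^{O(1)}$ functions vanishing off $\mathcal X$, such that for each $\theta$ some $\bar p\in\mathcal U$ satisfies
$$\bar p\ge p_\theta1_{\mathcal X},\qquad \int(\bar p-p_\theta1_{\mathcal X})\le C/K.$$

By Markov's inequality, with probability at least $1-1/K$, all $\bar p\in\mathcal U$ satisfy
$$\prod_{k=1}^K\sqrt{\frac{\bar p}{p^*}(X^k)}\le K|\mathcal U|\Big(\int\sqrt{\bar pp^*}\Big)^K\le K|\mathcal U|\exp\Big(C-\frac K2\|\sqrt{\bar p}-\sqrt{p^*}\|_2^2\Big).$$
The lemma follows because $d(\theta)=\int(p^*-p_\theta)_+\le3\|\sqrt{\bar p}-\sqrt{p^*}\|_2+C/K$ for large $K$. ∎

### 3.2 Mixtures close to the true one

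The next result shows that a small, distant regime cannot imitate the true mixture.

**Proposition 1.** *Consider any sequence of parameters in $\Theta$ with $d(\theta)=o(\delta)$. For large $K$, both regimes are regular, $h$ is not constant, and the mixture is not a c-mixture. If the regimes are labeled so that $h_{e_1}\ge h_{e_0}$, then*
$$\max_e|\mu_e-\mu_e^*|=o(\delta),\qquad \delta(1+a+b)\to0.$$

**Proof.** *Step 1: moment identities.* Fix $i_0\in E$. A *walk* is a sequence $\gamma=(j_0,\dots,j_n)$ in $E$ with $j_n=i_0$, each step of which is an arc of $\mathcal G$ or a stay $j\to j$. Let $\mathcal A(\gamma)$ be the event that $X_l=j_l$ for $l=0,\dots,n$, with at most one jump in each of these unit time intervals. Under intensities $q$, a stay at $j$ has probability $e^{-q_j}$, and a step $i\to j$ has probability
$$q_{ij}\int_0^1e^{-q_iv-q_j(1-v)}dv.$$

Let $\Omega_m(\gamma)$ be the product of these probabilities in regime $m$, multiplied by $\pi_{j_0,m}/\pi_{i_0,m}$. For a closed walk, this ratio is taken to be one. Put $w_{m,e}=\mathbb P_\theta(\text{regime }m\mid X_0=i_0,Y=e)$. The Markov property gives
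$$\Phi_e(\gamma):=\frac{\mathbb P_\theta(\mathcal A(\gamma),Y=e)}{\mathbb P_\theta(X_0=i_0,Y=e)}=\sum_{m=1}^2w_{m,e}\Omega_m(\gamma).\tag{6}$$
This holds for closed walks, and for all walks if both $\pi_{i_0,m}$ are positive.

For a regular regime, $\Omega_m(\gamma)=\Omega(\gamma;\eta_m)$, where $\Omega(\gamma;\eta)$ is the product of the step probabilities with $e^{\eta_{ij}}$ in place of $q_{ij}$ and $-\eta_i$ in place of $q_i$. This is a smooth positive function of $\eta$. The denominator in (6) is bounded away from zero, and $w^*_{1,e}\to h_e^0$. Therefore, for each fixed walk,
$$\Phi_e(\gamma)=\Phi_e^*(\gamma)+o(\delta)=\Omega(\gamma;\eta_2^*)+\delta(u_e^0+s^0)\,\xi\cdot\nabla\Omega(\gamma;\eta^0)+o(\delta).\tag{7}$$

*Step 2: one closed walk.* Some closed walk $\kappa$ has $\xi\cdot\nabla\Omega(\kappa;\eta^0)\ne0$. Indeed, inserting a stay at $j$ changes $\xi\cdot\nabla\log\Omega$ by $\xi_j$. If all $\xi_j$ vanish, inserting the cycle in (A2) changes it by a nonzero amount.

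Put
$$z_m=\Omega_m(\kappa)-\Omega(\kappa;\eta_2^*),\qquad D=w_{1,e_1}-w_{1,e_0},\qquad w_m=\max_ew_{m,e}\ge|D|.$$
Subtracting (7) for $e_0$ from (7) for $e_1$ gives
$$|D|\,|z_1-z_2|\asymp\delta.\tag{8}$$
Traversing $\kappa$ twice squares $\Omega_m(\kappa)$. So $\sum_mw_{m,e}z_m^2$ is an affine function of $\Phi_e(\kappa)$ and $\Phi_e(\kappa\kappa)$ with bounded coefficients. Its value at $\theta_K$ is $O(\delta^2)$, and hence $w_mz_m^2=o(\delta)$ for both $m$. It follows that $|D|(z_1-z_2)^2=o(\delta)$. Together with (8), these bounds yield
$$z_1-z_2\to0,\qquad w_1w_2(z_1-z_2)^2=o(\delta).\tag{9}$$
Since $D\ne0$, each regime has $\pi_{i_0,m}>0$ and a positive exit intensity. In particular, (6) holds for all walks.

*Step 3: all walks.* By (6) and (7),
$$\sum_mw_{m,e}\{\Omega_m(\gamma)-\Omega(\gamma;\eta_2^*)\}=O(\delta),\qquad e=e_1,e_0.$$
This system has determinant $D$. Cramer's rule and (8) give
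$$\Omega_m(\gamma)-\Omega(\gamma;\eta_2^*)=O(w_{3-m}|z_1-z_2|)=o(1).$$

Choose a walk $\gamma_j$ from each state $j$. Apply the last estimate to the finite family consisting of the $\gamma_j$ and of all walks obtained from them by prefixing one step. The corresponding $\Omega_m$ are eventually positive, so both regimes are regular. Their ratios give $e^{-q_{j,m}}$ and then $e^{\eta_{ij,m}}$. Thus $\eta$ is a smooth function of these finitely many $\Omega(\gamma;\eta)$, and
$$|\eta_m-\eta_2^*|=O(w_{3-m}|z_1-z_2|)=o(1).$$
In particular, $F_{i_0e}(\eta_1)/F_{i_0e}(\eta_2)\to1$, so that $h_e\le2w_1$ and $1-h_e\le2w_2$ eventually. By (9),
$$h_e|\eta_1-\eta_2^*|^2+(1-h_e)|\eta_2-\eta_2^*|^2=o(\delta).\tag{10}$$

*Step 4: conclusion.* Expanding (6) about $\eta_2^*$ and using (10), we obtain
$$o(\delta)=\Phi_e(\gamma)-\Phi_e^*(\gamma)=(\mu_e-\mu_e^*)\cdot\nabla\Omega(\gamma;\eta_2^*)+o(\delta).$$
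For the finite family in Step 3, the gradients at $\eta^0$ span the whole space, because $\eta$ is a smooth function of the $\Omega(\gamma;\eta)$. Hence $\mu_e-\mu_e^*=o(\delta)$.

The points $\mu_e$ therefore have diameter $\delta(1+o(1))$. So $h$ is not constant and $|x|\sim\delta$. The variance $c_e|x|^2$ is at most the left side of (10), which gives $\delta c_e\to0$. By (4), both $a$ and $b$ occur among the $c_e$.

Finally, two regular regimes of a c-mixture have the same embedded chain. That would make $w_{1,e}=\phi_{i_0,1}$ for all $e$, contradicting $D\neq0$. ∎

### 3.3 The likelihood ratio statistics

Let $\mathrm{LR}_1$ and $\mathrm{LR}_c$ be twice the log likelihood ratio of the g-mixture against a single Markov process and against the two-regime c-mixture, respectively.

**Theorem 1.** *With probability tending to one,*
$$K\delta^2/C\le \mathrm{LR}_c\le \mathrm{LR}_1\le CK\delta^2.$$

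**Proof.** Proposition 1 implies that $d(\theta)\ge\delta/C$ for all c-mixtures when $K$ is large. Lemma 3 and (A3) then give the first inequality. The second holds because a Markov process is a c-mixture.

For the third, consider the Markov process with density $\nu_Y^*F(\eta_2^*)$. The variable $\log\{g^*/F(\eta_2^*)\}$ is at most $C\delta(1+|V|)$ in absolute value. Its mean is at most the corresponding $\chi^2$ divergence, which is $O(\delta^2)$. By Chebyshev's inequality, its sum over the sample is at most $CK\delta^2$ with probability tending to one. By Lemma 3, replacing $L(\theta_K)$ by $\sup_\Theta L$ adds at most $C\log K$. ∎

Thus tests with fixed critical values, AIC and BIC all prefer the g-mixture to these two models. Moreover, $\lambda_K$ has the order of $\mathrm{LR}_1/\sqrt K$.

## 4 The asymptotic distribution of the MLEs

### 4.1 Quadratic approximation of the loglikelihood

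For a sequence $\varepsilon_K\to0$, define the compact set
$$\mathcal N_K=\big\{\vartheta:\ u_{e_1}\ge u_{e_0},\ \ \max_e|\mu_e-\mu_e^*|\le\varepsilon_K\delta,\ \ \delta(1+a+b)\le\varepsilon_K\big\}.$$
By Proposition 1 and (A3), we can choose $\varepsilon_K$ so that, on the event of Lemma 3, every $\theta$ with $L(\theta)\ge L(\theta_K)$ has $\vartheta\in\mathcal N_K$ after relabeling. We enlarge $\varepsilon_K$, if necessary, so that $\varepsilon_K/\delta\to\infty$ and $\varepsilon_K\sqrt K\delta\to\infty$. The local parameter is
$$\tau=\tau(\vartheta)=\Big(\sqrt K(\mu_e-\mu_e^*)_{e\in\mathcal E},\ \lambda_K(a-a^*),\ \lambda_K(b-b^*)\Big).$$
For a function $G$ on a fixed closed ball in $\mathcal O$ centered at $\eta^0$, write $G[\vartheta,e]=h_eG(\eta_1)+(1-h_e)G(\eta_2)$.

**Lemma 4.** *Uniformly in $\vartheta,\vartheta'\in\mathcal N_K$ and in $G\in C^3$,*
$$\begin{aligned}G[\vartheta,e]-G[\vartheta',e]={}&(\mu_e-\mu_e')\cdot\nabla G(\eta^0)\\&+\tfrac12\delta^2\{(1-u_e^0)(a-a')+u_e^0(b-b')\}\,\xi^\top\nabla^2G(\eta^0)\xi\\&+o(1)K^{-1/2}|\tau-\tau'|\,\|G\|_{C^3}.\end{aligned}$$

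**Proof.** Take $\|G\|_{C^3}=1$. Put $n_1=\max_e|\mu_e-\mu_e'|$ and $n_2=|a-a'|+|b-b'|$. We must show that the error is $o(n_1+\delta^2n_2)$.

On $\mathcal N_K$ we have $x=\delta(\xi+o(1))$ and $\eta_m=\eta^0+o(1)$. The vector $u$ is obtained by rescaling $(\xi\cdot\mu_e)_e$ to have minimum $0$ and maximum $1$. Also $x=(\mu_{e_1}-\mu_{e_0})/(u_{e_1}-u_{e_0})$ and $\mu=\mu_{e_0}-u_{e_0}x$. Hence $u=u^0+o(1)$ and
$$\delta|u-u'|+|x-x'|+|\mu-\mu'|=O(n_1).\tag{11}$$
Since $s'\le a'$, $t'\le b'$ and $(s,t)$ is Lipschitz in $(a,b)$, formula (3) gives
$$|\eta_m-\eta_m'|=O\{(1+a'+b')n_1+\delta n_2\}.$$

The error formula for linear interpolation, with the Hermite–Genocchi form of the second divided difference, reads
$$G[\vartheta,e]=G(\mu_e)+c_e\Psi,\qquad \Psi=\int x^\top\nabla^2G(\sigma_0\mu_e+\sigma_1\eta_1+\sigma_2\eta_2)\,x\ d\sigma_1d\sigma_2.$$
Here $\sigma_0=1-\sigma_1-\sigma_2$, and the integral is over the triangle of area $1/2$ on which all $\sigma_j\ge0$. The preceding estimates and (4) give
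$$\Psi=\delta^2\{\tfrac12\xi^\top\nabla^2G(\eta^0)\xi+o(1)\},\qquad \Psi-\Psi'=O(\delta n_1+\delta^3n_2),$$
$$c_e'=o(1/\delta),\qquad c_e-c_e'=(1-u_e)(a-a')+u_e(b-b')+o(n_1/\delta^2).$$
Insert these in $c_e\Psi-c_e'\Psi'=(c_e-c_e')\Psi+c_e'(\Psi-\Psi')$, and expand $G(\mu_e)-G(\mu_e')$ to first order. ∎

By (1), $\log L$ is a multinomial loglikelihood in $\nu$ plus $\ell(\vartheta)=\sum_k\log g_\vartheta(X^k)$. The next result approximates increments of $\ell$ with an error proportional to their length. This precision is needed to obtain exact zeros.

**Proposition 2.** *There are random vectors $W_K\Rightarrow N(0,\mathcal I)$ such that, with $\Lambda_K(\tau)=\tau\cdot W_K-\frac12\tau^\top\mathcal I\tau$,*
$$\ell(\vartheta)-\ell(\vartheta')=\Lambda_K(\tau)-\Lambda_K(\tau')+o_P(1)\,|\tau-\tau'|\,(1+|\tau|+|\tau'|)\tag{12}$$
*uniformly over $\vartheta,\vartheta'\in\mathcal N_K$ with $|\tau|,|\tau'|\le\log K$. With probability tending to one, every $\theta$ with $L(\theta)\ge L(\theta_K)$ has $|\tau|\le\log K$ after relabeling.*

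**Proof.** Since $\mathcal O$ is open, we can take the ball so small that $F(\eta)/g^*$ and its derivatives up to any fixed order are bounded on it by a variable $M=Ce^{\epsilon|V|}$ with $\mathbb E^*M^4=O(1)$.

The vector $\mathbf S_K=\mathbf S F(\eta^0)/g^*$ has mean zero under $\theta_K$, is bounded by $CM$, and has covariance tending to $\mathcal I$. Thus $W_K=K^{-1/2}\sum_k\mathbf S_K(X^k)\Rightarrow N(0,\mathcal I)$, and the sample mean of $\mathbf S_K\mathbf S_K^\top$ tends to $\mathcal I$ in probability.

Put $r=g_\vartheta/g^*-1$ and $r'=g_{\vartheta'}/g^*-1$. Lemma 4 with $G=F/g^*$ gives
$$r-r'=K^{-1/2}\{(\tau-\tau')\cdot\mathbf S_K+o(1)|\tau-\tau'|M\}.\tag{13}$$
Taking $\vartheta'=\vartheta^*$ and using Lemma 2, we get
$$\frac{|\tau|}{C\sqrt K}\le\mathbb E^*|r|\le4d(\theta).$$
By Lemma 3, $L(\theta)\ge L(\theta_K)$ therefore forces $|\tau|=O(\sqrt{\log K})$. This proves the last assertion.

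Next consider
$$G_{K,e}(\eta)=K^{-1/2}\sum_k1_{\{Y_k=e\}}\Big\{\frac{F(\eta)}{g^*}(X^k)-1\Big\}.$$
This function and its derivatives of every fixed order have mean zero and uniformly bounded variances. Sobolev's embedding theorem gives $\|G_{K,e}\|_{C^3}=O_P(1)$. Applying Lemma 4 to $G_{K,e}$ and summing over $e$ yields
$$\sum_k(r_k-r_k')=(\tau-\tau')\cdot W_K+o_P(1)|\tau-\tau'|.$$

Finally, $\max_kM(X^k)=O_P(K^{1/4})$. So all $r_k$ and $r_k'$ are uniformly small when $|\tau|,|\tau'|\le\log K$, and
$$\log\frac{1+r}{1+r'}=(r-r')\Big\{1-\frac{r+r'}2+O(r^2+r'^2)\Big\}.$$
By (13), the second-order terms sum to $-\frac12(\tau-\tau')^\top\mathcal I(\tau+\tau')$, with the error allowed in (12). The third-order terms sum to $O_P(K^{-1/2}\log^2K)|\tau-\tau'|$. ∎

### 4.2 The limit distribution

Let $Z\sim N(0,J^{-1})$. For $\lambda<\infty$, let $(A,B)$ be the point of $[0,\infty)^2$ nearest to $\lambda(a^0,b^0)+Z$ in the norm $(y^\top Jy)^{1/2}$. Such projections are familiar from boundary problems (Chernoff, 1954; Self and Liang, 1987). Here they arise although the true intensities stay away from the boundary.

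**Theorem 2.** *With probability tending to one an MLE exists. After relabeling, any MLE satisfies $(\hat\nu,\hat u,\hat\eta_1,\hat\eta_2)\to(\nu^0,u^0,\eta^0,\eta^0)$ in probability. Moreover:*

*(i) If $\lambda=\infty$, then $\lambda_K(\hat a-a^*,\hat b-b^*)\Rightarrow Z$ and $\hat H_m-H_m^*=O_P(1/\lambda_K)$.*

*(ii) If $\lambda<\infty$, then*
$$\big(\lambda_K\hat a,\ \lambda_K\hat b,\ 1_{\{\hat a=0\}},\ 1_{\{\hat b=0\}}\big)\Rightarrow\big(A,\ B,\ 1_{\{A=0\}},\ 1_{\{B=0\}}\big).$$

**Proof.** With probability tending to one, every exit is observed and the maximization can be restricted to $\mathcal N_K$. The maximum is then attained, with $\hat\nu$ the vector of observed exit frequencies. The first convergence statement follows from the definition of $\mathcal N_K$ and (11).

Put $\mathcal C=\mathcal T\times\{[0,\infty)^2-\lambda(a^0,b^0)\}$, where the second factor is $\mathbb R^2$ if $\lambda=\infty$. We show that $\tau(\mathcal N_K)$ converges to $\mathcal C$. First,
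$$\sqrt K(\mu_e-\mu_e^*)=\sqrt K(\mu-\mu^*)+u_e^*\sqrt K(x-x^*)+\sqrt K\delta(u_e-u_e^*)\,\frac x\delta .$$
By (11), every limit point of a bounded sequence from $\tau(\mathcal N_K)$ therefore lies in $\mathcal C$.

Conversely, given $(\zeta,y)\in\mathcal C$ with $\zeta_e=v+u_e^0v'+k_e\xi$, take
$$\mu_e=\mu^*+\frac v{\sqrt K}+\Big(u_e^*+\frac{k_e}{\sqrt K\delta}\Big)\Big(x^*+\frac{v'}{\sqrt K}\Big),\qquad (a,b)=\Big((a^*,b^*)+\frac y{\lambda_K}\Big)_+ .$$
These $\mu_e$ are collinear. For large $K$ they define, together with $(a,b)$, a point of $\mathcal N_K$, and its local parameter tends to $(\zeta,y)$.

By almost sure representation (van der Vaart and Wellner, 1996, Section 1.10), we may assume the following: $W_K\to W$; the sequence $\sqrt K(\hat\nu-\nu^*)$ converges; the $o_P(1)$ factor in (12) tends to zero; and the events above hold for all large $K$. Write $\Lambda$ for the limit of $\Lambda_K$.

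Comparing $\hat\vartheta$ with $\vartheta^*$ in (12) shows that $\hat\tau$ is bounded. Comparing it with the points just constructed shows that every limit point of $\hat\tau$ maximizes $\Lambda$ on $\mathcal C$. Since $\Lambda$ is strictly concave and $\mathcal C$ is convex, $\hat\tau$ converges to the unique maximizer $\tau^\infty=(\zeta^\infty,y^\infty)$. Completing the square and using (5),
$$\max_{\zeta\in\mathcal T}\Lambda(\zeta,y)-\max_{\zeta\in\mathcal T}\Lambda(\zeta,0)=y^\top JZ-\tfrac12y^\top Jy,\tag{14}$$
where $Z\sim N(0,J^{-1})$ is a linear function of $W$. This gives the limits of $(\hat a,\hat b)$ in both parts. By (11), the other coordinates have errors $O(1/(\sqrt K\delta))=o(1/\lambda_K)$. So (2) and (3) give the rate for $\hat H_m$ in (i).

It remains to treat the indicators. If $A>0$, then $\hat a>0$ eventually. If $A=0$, then
$$\partial_{y_1}\Lambda(\tau^\infty)=\{J(Z-y^\infty)\}_1\le0.$$
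Equality would put $Z$ on one of two fixed lines, so the inequality is almost surely strict. Suppose that $\hat a>0$ along a subsequence, and let $\vartheta'\in\mathcal N_K$ be $\hat\vartheta$ with $a$ set to zero. Since $\lambda_K\hat a\to0$, formula (12) gives
$$\ell(\hat\vartheta)-\ell(\vartheta')=\lambda_K\hat a\,\{\partial_{y_1}\Lambda(\tau^\infty)+o(1)\}<0,$$
a contradiction. Hence $\hat a=0$ eventually. The argument for $\hat b$ is the same. ∎

### 4.3 The fitted absorption probabilities

Let $H^0(i,e)=\mathbb P_{\theta^0}(Y=e\mid X_0=i)$ be the exit probabilities of the whole limiting population. For a nonzero vector $v\ge0$ on $\mathcal E$, define
$$H[v](i,e)=\frac{H^0(i,e)v_e}{\sum_{e'}H^0(i,e')v_{e'}}.$$
The true regimes have limiting exit probabilities $H[u^0+s^0]$ and $H[1+t^0-u^0]$. By (2) and Theorem 2,
$$\hat H_1=H[\hat u+\hat s]+o_P(1),\qquad \hat H_2=H[1+\hat t-\hat u]+o_P(1).\tag{15}$$
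For $0<\lambda<\infty$, their limit distribution is obtained by inserting the $(s,t)$ corresponding to $(a,b)=(A,B)/\lambda$. For $\lambda=0$ it takes the following form.

**Theorem 3.** *Let $\lambda=0$. Jointly with the convergence in Theorem 2(ii), the fitted mixture has these limits.*

| Event | Probability | Regimes with a zero exit intensity | Limit of $(\hat H_1,\hat H_2)$ |
|---|---|---|---|
| $A=B=0$ | $\frac14+\frac{\arcsin\rho}{2\pi}$ | both | $(H[u^0],\,H[1-u^0])$ |
| $A>0=B$ | $\frac14$ | regime 2 only | $(H^0,\,H[1-u^0])$ |
| $B>0=A$ | $\frac14$ | regime 1 only | $(H[u^0],\,H^0)$ |
| $A,B>0$ | $\frac14-\frac{\arcsin\rho}{2\pi}$ | neither | $H^0$ and $H[A(1-u^0)+Bu^0]$, in some order |

*In the first case, the fitted population share of regime 1 tends to $\bar u=\sum_e\nu_e^0u_e^0\in(0,1)$. In the other cases, the share of the regime with limit $H^0$ tends to one, and the other share, divided by $\lambda_K$, tends to*
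$$\frac{A(1-\bar u)+B\bar u}{(A-B)^2}.$$
*None of these limits depends on $(s^0,t^0)$.*

**Proof.** Up to null sets, the four events are
$$\{JZ<0\},\qquad\{(JZ)_1>0,\ Z_2<0\},\qquad\{(JZ)_2>0,\ Z_1<0\},\qquad\{Z>0\}.$$
The correlations within the four pairs of centered normal variables are $\rho,0,0,-\rho$. The orthant formula gives the probabilities, and Theorem 2(ii) gives the zeros. If $A=B=0$, then eventually $\hat h=\hat u$, which tends to $u^0$.

Otherwise $A\ne B$ almost surely. Suppose that $A>B$. Then $\hat s-\hat t=\hat a-\hat b\sim(A-B)/\lambda_K\to\infty$, and
$$\frac{\hat t}{1+\hat t}=\frac{\hat b}{\hat a}\,\frac{\hat s}{1+\hat s}\to\frac BA .$$
Hence $\hat t\to B/(A-B)$, and (3) gives
$$\frac{1-\hat h_e}{\lambda_K}\to\frac{A(1-u_e^0)+Bu_e^0}{(A-B)^2}.$$
If $B>A$, the same limit holds for $\hat h_e/\lambda_K$. Now use (15) and the fact that the fitted share of regime 1 is $\sum_e\hat\nu_e\hat h_e$. ∎

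**Remark 1.** When $\lambda=0$, some fitted exit intensity is exactly zero with limiting probability $3/4+\arcsin(\rho)/(2\pi)>1/2$, although all true ones are bounded away from zero. A fitted zero is then no reason to treat the true intensity as zero when computing standard errors.

## 5 An impossibility result and a confidence region

The failure of the MLE for $\lambda<\infty$ is shared by all estimators.

**Theorem 4.** *Let $\lambda<\infty$. Obtain $\theta_K'$ from $\theta_K$ by replacing $(a^*,b^*)$ with a fixed $(a',b')\in(0,\infty)^2$ different from $(a^0,b^0)$. The laws of the samples under $\theta_K$ and $\theta_K'$ are mutually contiguous. If $\lambda=0$, their total variation distance tends to zero. No estimator of the unordered pair $\{H_1,H_2\}$ is consistent under both sequences.*

**Proof.** The sequence $\theta_K'$ satisfies (A1)–(A3) with the same $\delta$ and $\xi$. Its local parameter tends to $\tau=(0,\lambda(a'-a^0),\lambda(b'-b^0))$. By (12), the log likelihood ratio converges in distribution to $N(-\sigma^2/2,\sigma^2)$, where $\sigma^2=\tau^\top\mathcal I\tau$. Le Cam's first lemma gives contiguity. If $\lambda=0$, the likelihood ratio has mean one and tends to one in probability, hence also in $L^1$.

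The limiting pair $\{H[u^0+s],H[1+t-u^0]\}$ determines $(s,t)$, so it differs between the two sequences. By contiguity, an estimator that converges to one of these pairs under $\theta_K$ converges to the same pair under $\theta_K'$. ∎

Theorems 1, 2(i) and 4 establish the threshold. Under (A1)–(A3), consistent estimation is possible exactly when the likelihood ratio statistic is of larger order than $\sqrt K$.

Valid inference does not require knowing $\lambda$. Fix $i\in E$ and a set $\mathcal D$ of exits, such as those leading to death. Put $f_m=\sum_{e\in\mathcal D}H_m(i,e)$ and $f(\theta)=(f_1,f_2)$, and define
$$\mathcal R=\big\{f(\theta):\ \theta\in\Theta,\ \ 2\log L(\hat\theta)-2\log L(\theta)\le\chi^2_{2,1-\alpha}\big\}.$$

**Theorem 5.** *Suppose that $f_1\ne f_2$ at $\theta^0$. For every $\lambda\in[0,\infty]$,*
$$\liminf_{K\to\infty}\mathbb P_{\theta_K}\{f(\theta_K)\in\mathcal R\}\ge1-\alpha .$$

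**Proof.** Use the almost sure representation from the proof of Theorem 2. Let $\zeta^\circ$ maximize $\Lambda(\zeta,0)$ on $\mathcal T$. Choose parameters with $\nu=\hat\nu$, $(a,b)=(a^*,b^*)$ and $\tau\to(\zeta^\circ,0)$. By (11), their coordinates $(\nu,\mu,x,u)$ are within $O(1/(\sqrt K\delta))$ of the true ones.

Formulas (2) and (3) express $f$ as a smooth function of $(\nu,\mu,x,u,a,b)$. At $(\nu,\mu,x,u)=(\nu^0,\eta^0,0,u^0)$ they give
$$f_1=\bar f+\frac{\sigma}{\bar u_i+s},\qquad f_2=\bar f-\frac{\sigma}{1+t-\bar u_i}.$$
Here $\bar f$ and $\bar u_i$ are the means of $1_{\{Y\in\mathcal D\}}$ and $u_Y^0$ under $H^0(i,\cdot)$, and $\sigma$ is their covariance. Since $f_1\ne f_2$, we have $\sigma\ne0$. Thus the derivative of $f$ with respect to $(a,b)$ is invertible.

By the implicit function theorem, a change of $O(1/(\sqrt K\delta))$ in $(a,b)$ produces a parameter $\tilde\theta$ with $f(\tilde\theta)=f(\theta_K)$. This changes $\tau$ by only $O(\delta)$. By (12) and (14),
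$$2\log L(\hat\theta)-2\log L(\tilde\theta)\to2\Lambda(\tau^\infty)-2\Lambda(\zeta^\circ,0)\le Z^\top JZ.$$
The right side has the $\chi_2^2$ distribution. ∎

## 6 Application to death and discharge

### 6.1 The one-quarter law

Let the absorbing states be death and discharge. Suppose that $h_e^0$ depends only on the absorbing state to which $e$ leads. This is automatic when each absorbing state has a single exit. Label the high-risk regime as 1, so that $u^0$ is the indicator of death. Fix an initial state, and let $\bar f$ be the limiting death probability of the whole population from that state.

**Corollary 1.** *If $\lambda=0$, each of the following has limiting probability $1/4$.*

1. *The fitted death probabilities tend to $1$ and $0$, and the fitted shares tend to the population proportions of deaths and discharges.*
2. *One fitted regime has a vanishing share and a death probability tending to $0$.*
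3. *One fitted regime has a vanishing share and a death probability tending to $1$.*
4. *One fitted regime has a vanishing share, and its odds of death are asymptotically distributed as $\frac{\bar f}{1-\bar f}\sqrt{J_{11}/J_{22}}$ times the absolute value of a standard Cauchy variable.*

*In cases 2–4, the death probability of the other fitted regime tends to $\bar f$. If there are only two exits, the values $0$ and $1$ are attained exactly.*

**Proof.** Since $u^0$ takes only the values $0$ and $1$, the space $\mathcal T$ is the direct sum of a part supported on death exits and a part supported on discharge exits. The scores $(1-u_Y^0)U$ and $u_Y^0U$ are supported on discharges and deaths, respectively. So the minimization in (5) separates, and $J$ is diagonal.

Thus $A$ and $B$ are the positive parts of independent centered normal variables with variances $1/J_{11}$ and $1/J_{22}$. Under $H[A(1-u^0)+Bu^0]$, the odds of death are $B/A$ times the population odds. The claims now follow from Theorem 3. With two exits, a regular regime in which one exit has intensity zero leaves through the other with probability one. ∎

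The example in the Introduction has $V=T_1$ and $\delta\asymp K^{-1/3}$, so that $\lambda=0$. There $S=T_1-1$, and the second-order score, after removing its projection on $S$, is $(T_1^2-4T_1+2)/2$. This measures overdispersion relative to the exponential distribution. Asymptotically, the four cases therefore correspond to whether the lengths of stay happen to be overdispersed or underdispersed among the deaths and among the discharges.

### 6.2 The ventICU model

The ventICU model of Frydman and Surya (2022) has two communicating transient states and four exits, so it has the structure considered here. Their reported loglikelihoods give
$$\mathrm{LR}_1=2(4817.092-4790.934)\approx52.3,\qquad \sqrt K=\sqrt{747}\approx27.3 .$$
The statistic is only about twice $\sqrt K$, and the fit has a zero death intensity.

This does not show that their estimates are wrong. Our results are asymptotic, fourteen of their paths are censored, and their fitted rates of leaving the ventilated state differ by a factor of about three. We have not reanalyzed the data. The comparison does suggest reporting a profile likelihood region for the two death probabilities along with the point estimates.

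## 7 Concluding remarks

We showed that detecting heterogeneity and estimating regime-specific absorption probabilities require different amounts of data. For regimes at distance $\delta$ from being Doob transforms of each other, about $\delta^{-2}$ paths suffice for detection, up to a logarithmic factor, while estimation needs more than $\delta^{-4}$. Between these sample sizes, the MLE either separates the regimes as far as nonnegative intensities allow or assigns almost the whole population to one regime. The profile likelihood region keeps its coverage throughout.

Our proofs cover two regimes, uncensored paths and separations with $K\delta^2/\log K\to\infty$. Censoring, more than two regimes, and smaller separations, including an exactly homogeneous population, are not treated.
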